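# The Price of Strategic Delay in Sequential Assignment with Capacity Constrained Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal fills $k$ identical positions from a line of $n$ agents with i.i.d. private types. She uses no transfers, can verify only $m<k$ agents, and makes her decisions in public. Taori (2026) finds the optimal mechanisms when agents cannot wait. Some of them use probabilistic verification, but it is never needed. We allow an agent to let others go first, and ask how much the principal must give up to deter this. If the type density is bounded above and away from zero, and $m$ and $n-k$ are at least a constant fraction of $n$, the answer is
$$\Theta\!\left(\log n\cdot\log\frac{n\log n}{k-m}\right).$$
This is $\Theta(\log n\log\log n)$ when $k-m$ is also proportional to $n$. Probabilistic verification is then essential, since without it the principal gives up $\Omega(\log^2 n)$. For a sequence of nearly two-point distributions, probabilistic verification reduces the cost from order $\sqrt n$ to a constant, and no larger order of improvement is possible.

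## 1. Introduction

We consider the assignment of identical positions to agents who are served one at a time, by a principal who has fewer verification checks than positions. Taori (2026) solves this problem for impatient agents. His main result is an indifference. As long as positions outnumber checks, the principal does equally well by allocating without verification, by verifying reports above a cutoff, or by randomising between the two. The last option is called probabilistic verification. We ask how far his optimal payoff can be preserved when agents are able to wait.

Suppose, for instance, that an office issues permits to a queue of applicants and can inspect the documents of only some of them. An applicant who reaches the counter just below the current cutoff loses nothing by waving the next person ahead. If that person is rejected, the cutoff falls. The office does not know who was supposed to be next, so it must remove the incentive to step back. We call a mechanism that does so *delay-proof*. None of the optimal mechanisms for impatient agents has this property.

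Our main result is a lower bound on the cost of delay-proofness, together with a mechanism that matches it. Assume that the density is bounded above and away from zero, and that $m$ and $n-k$ are of order $n$. Then the cost has order $\log n\cdot\log\big(n\log n/(k-m)\big)$, for every value of $k-m\ge1$. The lower bound covers all randomised, history-dependent mechanisms with public histories. It holds even if an agent must decide how long to wait before seeing any history.

The cost falls as $k-m$ grows, and the reason is Taori's indifference. The timing of the unverified allocations costs the principal nothing, so she can use it to reward punctuality. She offers these positions through a lottery whose odds slowly worsen. This allows her to make small concessions to types below the cutoff when too many checks are left, without making it worthwhile to wait for one.

It follows that the tie between deterministic and probabilistic verification is broken. Under the same assumptions, a delay-proof mechanism without probabilistic verification costs $\Omega(\log^2n)$, whatever $k-m$ is. Without the bounds on the density, the difference can be polynomial. We construct instances, with a distribution that depends on $n$, in which probabilistic verification is worth order $\sqrt n$. We also show that it is never worth more than $\sqrt n/2$.

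## 2. Literature Review

Sequential assignment with observable types goes back to Derman, Lieberman and Ross (1972). Ben-Porath, Dekel and Lipman (2014) study allocation with costly verification and no transfers, and Epitropou and Vohra (2019) treat sequential arrivals in that setting. Erlanson and Kleiner (2024) replace the cost of verification by a capacity in a static model. The closest work is Taori (2026), whose model we adopt. Agents do not choose when to be served in any of these papers.

Strategic timing has been studied extensively when there are prices; see, for example, Gershkov, Moldovanu and Strack (2018). Chen and Farias (2018) deter waiting through a submartingale restriction on prices, and our constraint is the analogue for allocation probabilities. Chen, Farias and Trichakis (2019) show that static prices are asymptotically optimal against forward-looking buyers. The fixed cutoff in part 2 of our Theorem 3 plays the same role.

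Without prices, Buchbinder, Jain and Singh (2014) require every place in a secretary problem to have the same selection probability. Chakraborty and Gupta (2026) study arrival-time incentives in online matching, and Arsenis and Kleinberg (2022) impose related fairness conditions type by type in prophet inequalities. These papers concern competitive ratios and have no verification budget.

For selection with observable, continuously distributed types, Lueker (1998) and Bray (2019) establish logarithmic regret. Our estimate (2) is a version of that known bound. Zhang (2026) proves a $\log^2n$ lower bound for the multisecretary problem, caused by a gap in the support rather than by incentives. Re-solving at geometrically spaced dates with a safety margin is a standard device, used for instance by Agrawal, Wang and Ye (2014). What we add is the use of unverified allocations to pay for later leniency, and a lower bound on how much leniency they can pay for.

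Section 3 sets out the model. Section 4 proves the matching bounds, and Section 5 measures the value of probabilistic verification. Section 6 concludes. Three elementary lemmas are in the Appendix.

## 3. Model

There are $n$ agents, $k$ positions and $m$ checks, with $1\le m<k<n$. Types are private and i.i.d. Their distribution $F$ is atomless, has full support on $[0,1]$, and has mean $\mu$. Every agent wants a position. The principal's payoff is the expected sum of the recipients' types.

One agent is served at each date $i=1,\dots,n$, and the decision is final. We write $t_i$ for that agent's type. The public history $\mathcal H_i$ before date $i$ contains all earlier reports, checks, allocations and lottery outcomes.

As in Taori (2026), the principal commits to a direct mechanism. Given $\mathcal H_i$, a report $t$ is verified with probability $p_i(t)$, and then receives a position if and only if it is true. With probability $q_i(t)$ it receives a position without verification. Put $x_i=p_i+q_i$. Throughout, a *mechanism* uses at most $k$ positions and $m$ checks on every path, and satisfies at every history
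$$x_i(t)\ge q_i(t')\qquad\text{for all }t,t'. \tag{IC}$$

Let $V$ be the largest payoff of a mechanism. Taori (2026, Corollary 1) shows that the optimal mechanisms take the following form while a check remains and agents outnumber positions. With a report-independent probability, the agent receives a position without verification. Otherwise he is verified and accepted exactly when his report exceeds a state-dependent cutoff in $(0,1)$. The probability is arbitrary when positions outnumber checks, and is zero when the two are equal.

We add one option for the agents. They stand in a line whose order the principal does not know. The agent at the front may let the next agent go first, and may do so repeatedly while watching the history. If everybody else is prompt and truthful, an agent of type $t$ who waits faces an optimal stopping problem with reward process $x_i(t)$. By (IC), lying does not help him at any date. Stopping at once is optimal at every history exactly when this process is a supermartingale.

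**Definition 1.** A mechanism is *delay-proof* if
$$x_i(t)\ \ge\ E[x_{i+1}(t)\mid\mathcal H_i]$$
for every $t$, every $i<n$ and every history reached under truthful play. It is *weakly delay-proof* if $E[x_i(t)]$ is non-increasing in $i$ for every $t$.

Delay-proofness implies weak delay-proofness, which only deters an agent who picks a later date in advance. Let $V_{\rm dp}$ be the supremum of the payoffs of delay-proof mechanisms. The *price of delay* is $V-V_{\rm dp}$.

No optimal mechanism is delay-proof. With positive probability, such a mechanism makes only unverified allocations until it reaches a state where types below the cutoff have no chance. From that state, with positive probability, no check is used before the remaining agents equal the remaining positions. Every type is then accepted, so a low type gains by waiting.

We use the notation
$$s=k-m,\qquad d=n-k,\qquad N=m+d,\qquad \alpha=\frac mN,\qquad \Lambda=\log\frac{n\log n}{s},$$
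and define $\tau$ by $1-F(\tau)=\alpha$. Note that $\log\log n\le\Lambda\le2\log n$.

An instance is *$\varepsilon$-regular* if $m\ge\varepsilon n$, $d\ge\varepsilon n$, and $F$ has a density with values in $[\varepsilon,1/\varepsilon]$. In that case $\alpha\in[\varepsilon,1-\varepsilon]$. For regular instances, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. "Large $n$" means $n\ge n_0(\varepsilon)$.

## 4. The Price of Delay

We compare every mechanism with the benchmark
$$\bar V=s\mu+N\int_\tau^1t\,dF(t).$$
This is the payoff from giving away $s$ positions and applying the cutoff $\tau$ to the other $N$ agents, if capacities only had to hold on average. The *loss* of a mechanism is $\bar V$ minus its payoff.

Call $\beta_i=\inf_tx_i(t)$ the *guarantee* at date $i$. By (IC), $q_i(t)\le\beta_i\le x_i(t)$. We realise the decision at date $i$ with an independent uniform draw $U_i$. The agent receives a position if $U_i\le x_i(t_i)$, and is verified if $q_i(t_i)<U_i\le x_i(t_i)$. Define
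$$S_i=\mathbf 1\{U_i>\beta_i\},\qquad D_i=\mathbf 1\{U_i>x_i(t_i)\},\qquad A_i=S_i-D_i .$$
We say that the agent is *screened* if $S_i=1$. A screened agent is either rejected ($D_i=1$) or verified and accepted ($A_i=1$).

The type $t_i$ is independent of $S_i$ and of everything before date $i$. Hence the types of the successive screened agents after any fixed date, continued by fresh draws when they run out, are i.i.d. with law $F$ and independent of the past.

Feasibility gives
$$W_1:=\sum_iD_i-d\ge0,\qquad W_2:=m-\sum_iA_i\ge0 .$$
Put $W=W_1+W_2$. Finally, define the *generous errors*, the *harsh errors*, and their expected cost by
$$G_i=A_i\mathbf 1\{t_i\le\tau\},\qquad B_i=D_i\mathbf 1\{t_i>\tau\},\qquad \ell_i=E\big[|t_i-\tau|(G_i+B_i)\big].$$

**Lemma 1.** *Let $\lambda=E\min(t,\tau)$ and $\nu=E(\tau-t)^+$. The loss of any mechanism is*
$$L=\lambda\,EW_1+\nu\,EW_2+\sum_i\ell_i. \tag{1}$$

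*Proof.* We have $t_iD_i=\tau D_i-(\tau-t_i)^+S_i+|t_i-\tau|(G_i+B_i)$. Since $S_i=A_i+D_i$ is independent of $t_i$ and $\lambda+\nu=\tau$,
$$E[t_iD_i]=\lambda ED_i-\nu EA_i+\ell_i.$$
The payoff is therefore
$$n\mu-\lambda(d+EW_1)+\nu(m-EW_2)-\sum_i\ell_i.$$
Also $\bar V=n\mu-N\big(\tau(1-\alpha)-\nu\big)=n\mu-\lambda d+\nu m$. Subtracting gives (1). ∎

In regular instances $\lambda,\nu\ge c$, so $EW\le CL$. In these instances we also have
$$0\le\bar V-V\le C\log n. \tag{2}$$
The first inequality follows from (1). The second is derived at the end of the proof of Theorem 2.

We begin with the lower bound.

**Theorem 1.** *In an $\varepsilon$-regular instance with $n$ large, every weakly delay-proof mechanism has loss at least $c\,\Lambda\log n$.*

To see why, group the dates into about $\log n$ blocks, according to the order of magnitude of the number $r$ of agents left. Suppose that the loss is $K$ per block. This pays for a safety margin of only about $\sqrt{Kr}$ against a shortage of high types. With probability $e^{-O(K)}$ the margin is insufficient, and the principal must accept types below $\tau$.

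She must then offer these types the same chance in earlier and much longer blocks, except to the extent that the guarantee has fallen in between. The guarantee can fall by about $s/n$ in total, which is $e^{-\Lambda}$ per block. This forces $K$ to be of order at least $\Lambda$.

*Proof.* Let $L$ be the loss, $J=\lfloor(\log_2n)/6\rfloor$ and $K=\max(1,L/J)$. We may assume $L\le J^3$, since otherwise there is nothing to prove.

For $0\le j\le5J$, let $P_j=\{i:2^j\le n-i+1<2^{j+1}\}$. This block has $2^j$ dates, and a larger index means an earlier block. Put
$$L_j=\sum_{i\in P_j}\ell_i,\qquad \gamma_j=2^{-j/2}\sum_{i\in P_j}EG_i,\qquad \varphi_j=2^{-j/2}\sum_{i\in P_j}EB_i .$$
Apply Lemma 2, with $\delta=1$, to the block average of the error probability of each type. This gives
$$\gamma_j^2+\varphi_j^2\le CL_j. \tag{3}$$
Weak delay-proofness implies that $ED_i=1-\int E[x_i(t)]\,dF(t)$ is non-decreasing in $i$.

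**Step 1: generous errors cannot be avoided.** Let $y_j=\sum_{l\le j}2^{(l-j)/2}\varphi_l$. By (3) and Young's convolution inequality, $\sum_jy_j^2\le CL\le CKJ$. So at least half of the indices $j\in\{3J+1,\dots,4J\}$ satisfy $y_j\le C\sqrt K$. Fix such an index.

Let $T=P_0\cup\dots\cup P_j$, which consists of the last $r=2^{j+1}-1$ dates. Write $S_T,G_T,B_T$ for sums over $T$, and define
$$Y=\sum_{i\notin T}(A_i-\alpha S_i),\qquad R=N-\sum_{i\notin T}S_i,\qquad M=\sum_{i\in T}S_i\big(\mathbf 1\{t_i>\tau\}-\alpha\big).$$
Both $Y$ and $R$ are determined before $T$ begins. Since $\sum_iS_i=N+W_1-W_2$, we have $|S_T-R|\le W$. Summing $A_i-\alpha S_i$ over all dates gives
$$Y+M+G_T-B_T=-\alpha W_1-(1-\alpha)W_2\in[-W,0]. \tag{4}$$

By (4), $Y\le B_T-M$. Given the past at the start of $T$, the variable $M$ has mean zero. Hence
$$EY^+\le EB_T=2^{j/2}y_j\le C\sqrt{Kr}.$$

Monotonicity of $ED_i$ gives $ES_T\ge rd/n\ge\varepsilon r$. As $S_T\le r$, it follows that $\Pr(S_T\ge\varepsilon r/2)\ge\varepsilon/2$. Moreover $\Pr(W\ge\varepsilon r/4)\le CJ^3/r$. Thus $\Pr(R\ge\varepsilon r/4)\ge\varepsilon/3$ for large $n$. By Markov's inequality for $Y^+$, there is a constant $C_1$ such that the event
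$$\mathcal E=\{R\ge\varepsilon r/4,\ \ Y\le C_1\sqrt{Kr}\}$$
has probability at least $\varepsilon/4$.

On $\mathcal E$, let $M'$ be the sum of $\mathbf 1\{t>\tau\}-\alpha$ over the first $R$ screened types in $T$, continued by fresh draws if necessary. Given the past, $M'$ is a centred binomial variable with parameters $R$ and $\alpha$. Also $|M-M'|\le|S_T-R|\le W$. So (4) yields
$$G_T+2W\ge(-M'-Y)^+\qquad\text{on }\mathcal E.$$
For a suitable constant $C_2\ge1$, the right side is at least $\sqrt r$ whenever $M'\le-C_2\sqrt{KR}$. Lemma 3 applies, because $K\le J^2$ and $R\ge c2^{3J}$. Therefore
$$EG_T+2EW\ge c\,2^{j/2}e^{-CK}.$$

Now $EG_T\le2^J+\sum_{l=J}^j2^{l/2}\gamma_l$ and $EW\le CJ^3\le C2^J$. Divide by $2^{j/2}$ and sum over the selected indices $j$ to obtain
$$cJe^{-CK}\le C\sum_{l=J}^{4J}\gamma_l+CJ2^{-J/2}. \tag{5}$$

**Step 2: generous errors require a falling guarantee.** Let $\bar\beta_j$ and $g_j(t)\ge0$ be the averages over $P_j$ of $E\beta_i$ and $E[x_i(t)-\beta_i]$. Then
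$$\gamma_j=2^{j/2}\int_0^\tau g_j\,dF,\qquad \int_0^\tau(\tau-t)g_j\,dF\le2^{-j}L_j .$$

Fix a lag $h\in\{1,\dots,J\}$. For $J\le j\le4J$, put $\delta_j=(\bar\beta_{j+h}-\bar\beta_j)^+$. Weak delay-proofness gives $g_j+\bar\beta_j\le g_{j+h}+\bar\beta_{j+h}$, and hence
$$g_j\le g_{j+h}+\min(g_j,\delta_j).$$
Integrate over $[0,\tau]$ and apply Lemma 2 to the last term. This gives
$$\gamma_j\le2^{-h/2}\gamma_{j+h}+C\sqrt{\delta_jL_j}.$$

Let $\bar\delta=J^{-1}\sum_{j=J}^{4J}\delta_j$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{j=J}^{4J}\gamma_j\le CJ\sqrt K\big(2^{-h/2}+\bar\delta^{1/2}\big).$$
Substitute this in (5), square, and use $1\le K\le e^K$. We obtain
$$e^{-CK}\le C\big(2^{-h}+\bar\delta\big). \tag{6}$$

**Step 3: the guarantee cannot fall far.** Let $\bar D_j$ be the average of $ED_i$ over $P_j$. It is non-increasing in $j$. Put $\omega=2^{-J/3}$. Since $ED_i=(1-\alpha)(1-E\beta_i)-EG_i+EB_i$, inequality (3) and $L\le J^3$ give
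$$\big|\bar D_j-(1-\alpha)(1-\bar\beta_j)\big|\le C\omega\qquad(J\le j\le5J). \tag{7}$$

In particular, $\bar D_J\le d/N+C\omega$. Monotonicity also gives $d\le\sum_iED_i\le n\bar D_{5J}+2^{5J}$, so $\bar D_{5J}\ge d/n-2^{-J}$. As $d/N-d/n\le s/n$,
$$\bar D_J-\bar D_{5J}\le s/n+C\omega .$$

By (7), $\delta_j\le C(\bar D_j-\bar D_{j+h}+\omega)$. The differences $\bar D_j-\bar D_{j+h}$ sum to at most $h(\bar D_J-\bar D_{5J})$. Hence
$$\bar\delta\le C\Big(\frac{hs}{nJ}+\omega\Big)\le C\big(he^{-\Lambda}+\omega\big).$$

For large $n$ we have $\Lambda\le9J$, so we may take $h=\lceil\Lambda/9\rceil$. Then (6) gives $e^{-CK}\le Ce^{-c\Lambda}$. Since $\Lambda\ge\log\log n$, it follows that $K\ge c\Lambda>1$ for large $n$. Thus $L=KJ\ge c\Lambda\log n$. ∎

We now construct a mechanism that attains this bound. Its parameters are
$$\sigma=\frac sn,\qquad\theta=\frac1{8(1+\log n)},\qquad\eta=\frac{\theta\sigma}{16},\qquad b=6\sqrt{\log(1/\eta)}.$$
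We describe a type by its rank $u=1-F(t)$. Ranks are uniform on $[0,1]$, better types have smaller ranks, and $\tau$ has rank $\alpha$.

**Definition 2.** The *concession mechanism* consists of three rules.

*Lottery.* Set aside $s$ positions. Suppose that $s'$ of them remain at date $i$, and that $r=n-i+1$ agents remain. Put $Z_i=s'/r$. With probability
$$\beta_i=\min\{1,(1+\theta)Z_i\},$$
the agent receives one of these positions without verification, whatever his report. Otherwise he is screened. Since $\beta_i=1$ when $s'=r$ and $\beta_i=0$ when $s'=0$, exactly $N$ agents are screened on every path.

*Screening.* Let $R_0=N$ and $R_{j+1}=\lfloor R_j/2\rfloor$. Phase $j$ consists of the next $n_j=R_j-R_{j+1}$ screened agents. If $I_j$ checks remain when it begins, set
$$a_j=\frac{I_j}{R_j}+\frac b{\sqrt{R_j}},\qquad \pi_j=\min_{l\le j}a_l,\qquad e_j=a_j-\pi_j .$$
The $l$-th screened agent of the phase is verified and accepted with probability
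$$z=\begin{cases}1,&u\le\pi_j,\\ \eta\, l/(n_j+1),&\pi_j<u\le\pi_j+2e_j/\eta,\\ 0,&\text{otherwise.}\end{cases}$$

*Closure.* Put $\Delta_j=|a_j-\alpha|+b/\sqrt{R_j}+2e_j/\eta$. Screening closes at the first date at which one of the following holds:

- (a) no check remains;
- (b) the current phase has $\Delta_j>\varepsilon/2$;
- (c) the current phase has $e_j>0$, and $Z_i<\sigma/2$.

From that date on, $z\equiv0$. The lottery continues.

Here $a_j$ is the acceptance rate that the principal would like to use, including a safety margin. The interval $[0,\pi_j]$ of surely accepted ranks is never allowed to expand. The shortfall $e_j$ is made up by a *concession*, which gives a small and slowly rising chance to a band of lower types.

While screening is open, both ends of the band lie within $\Delta_j\le\varepsilon/2$ of $\alpha$, and hence inside $(0,1)$. The average acceptance rate over a full phase is therefore exactly $a_j$. The lowest types have $z=0$, so $\beta_i$ is indeed the guarantee.

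**Theorem 2.** *In an $\varepsilon$-regular instance with $n$ large, the concession mechanism is delay-proof and has loss at most $C\Lambda\log n$.*

The factor $1+\theta$ makes the lottery odds decline in expectation, and the concession grows slowly enough to be covered by this decline. A thin, wide concession admits poor types. The margin $b$ makes concessions rare enough for this not to matter, at a cost of order $b^2$ in each phase.

*Proof.* The mechanism is feasible by construction. It satisfies (IC) because $q_i\equiv\beta_i$.

**Part (i): delay-proofness.** Fix a type and a history at a date $i<n$. All expectations in this part are conditional on that history. Let $z_i$ be the type's acceptance probability if screened at date $i$, and let $\psi_i=1-\beta_i$. We must show that
$$E[\psi_{i+1}(1-z_{i+1})]\ge\psi_i(1-z_i).$$

This is trivial if $\psi_i=0$ or $z_i=1$. Otherwise $\beta_i=(1+\theta)Z_i$ and $z_i\le\eta\le1/2$. Then
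$$EZ_{i+1}=\frac{s'-\beta_i}{r-1}=Z_i-\frac{\theta Z_i}{r-1},$$
so $E\psi_{i+1}\ge\psi_i+\theta Z_i/r$. Consequently,
$$E[\psi_{i+1}(1-z_{i+1})]\ge\psi_i(1-z_i)+\frac{\theta Z_i}{2r}-E(z_{i+1}-z_i)^+. \tag{8}$$

Suppose that $Z_i<\sigma/4$. Then $Z_{i+1}\le2Z_i<\sigma/2$, so by (c) there is no concession at date $i+1$. Since $\pi_j$ never increases, $z_{i+1}\le z_i$, and the last term of (8) vanishes.

Suppose instead that $Z_i\ge\sigma/4$. Let $R=r-s'$ be the number of screenings left. The probability $z$ can rise only if the agent at date $i$ is screened, which has probability $\psi_i\le R/r$. There are two cases.

- Within phase $j$, it rises by at most $\eta/(n_j+1)\le2\eta/R$.
- On passing to phase $j+1$, we have $R=R_{j+1}+1$. Ranks up to $\pi_{j+1}$ already had $z_i=1$. All other ranks have $z_{i+1}\le\eta/(n_{j+1}+1)\le2\eta/R$.

Thus
$$E(z_{i+1}-z_i)^+\le\frac{2\eta}r=\frac{\theta\sigma}{8r}\le\frac{\theta Z_i}{2r},$$
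and (8) gives the claim.

**Part (ii): errors before closure.** Generate the types and acceptance draws of the screened agents from an i.i.d. list that is independent of the lottery. On this list, run an auxiliary process that ignores (a) and (c), allowing $I_j$ to become negative. It stops at the start of the first phase $j^*$ with $\Delta_{j^*}>\varepsilon/2$. This happens at the latest when $R_j=1$, so there are at most $1+\log_2n$ phases. The auxiliary process is independent of the lottery, and agrees with the mechanism until closure.

For $j<j^*$, write the number accepted in phase $j$ as $a_jn_j+\xi_j$. Given the earlier phases, $\xi_j$ is a sum of $n_j$ independent centred Bernoulli variables. With $\rho_j=R_j/R_{j+1}\in[2,3]$, substitution gives
$$a_{j+1}-a_j=-\big(\rho_j-\sqrt{\rho_j}\big)\frac b{\sqrt{R_j}}-\frac{\xi_j}{R_{j+1}},\qquad \tfrac12\le\rho_j-\sqrt{\rho_j}\le2 .$$
The conditional second moment of this increment is at most $Cb^2/R_j$. By Hoeffding's inequality, for $x\ge0$,
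$$\Pr\Big(a_{j+1}-a_j>\frac x{\sqrt{R_j}}\ \Big|\ \text{earlier phases}\Big)\le e^{-\frac29(b/2+x)^2}\le\eta^2e^{-2x^2/9}. \tag{9}$$
So the positive part of the increment has conditional second moment at most $C\eta^2/R_j$.

We have $a_0-\alpha=b/\sqrt N$ and $e_j\le\sum_{l<j}(a_{l+1}-a_l)^+$. Also $\sum_{l\le j}R_l^{-1/2}\le CR_j^{-1/2}$. Minkowski's inequality now yields
$$E\big[\Delta_j^2\,\mathbf 1\{j\le j^*\}\big]\le Cb^2/R_j. \tag{10}$$

In a phase $j<j^*$, errors occur only at ranks within $\Delta_j$ of $\alpha$. Since $|t-\tau|\le|u-\alpha|/\varepsilon$, their expected cost is at most $\Delta_j^2/\varepsilon$ per screened agent. By (10), the errors before closure cost at most $Cb^2\log n$ in total.

**Part (iii): the cost of closure.** Let $R^\circ$ be the number of screenings left at closure. Later errors cost at most $R^\circ$. Moreover, $W_1=W_2$ is the number of checks left at closure.

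This number is at most $3R^\circ$. Indeed, let $j$ be the last phase begun with $\Delta_j\le\varepsilon/2$. Since $|I_j/R_j-\alpha|\le\Delta_j$, we have $I_j\le R_j\le3R_{j+1}\le3R^\circ$. If there is no such phase, then $R^\circ=N\ge m$. By (1), closure therefore adds at most $4ER^\circ$ to the loss.

Under (b), $R^\circ=R_{j^*}$. Under (a), suppose that the last check was used in phase $j$. The auxiliary process then has $I_{j+1}\le0$, so $j^*=j+1$ and $R^\circ\le R_j\le3R_{j^*}$. By (10) and Chebyshev's inequality, $\Pr(j^*=j)\le Cb^2/R_j$. Hence $ER_{j^*}\le Cb^2\log n$.

Under (c), the auxiliary process has $e_j>0$ for some $j\le j^*$. By (9), this event has probability at most $C\eta^2\log n$. In addition $R^\circ\le r^\circ$, where $r^\circ$ is the number of agents left when $Z_i$ first falls below $\sigma/2$. The event is independent of $r^\circ$, and Lemma 4 gives $Er^\circ\le C(\log n)/\sigma$. So (c) contributes at most $C\eta^2(\log n)^2/\sigma\le C$ to $ER^\circ$.

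The loss is thus at most $Cb^2\log n\le C\Lambda\log n$, which proves the theorem.

Finally, we derive (2). Give positions to the first $s$ agents. Screen the others with $b=1$, with $\pi_j$ replaced by $a_j$, and with $e_j=0$, closing under (a) and (b). This mechanism is feasible and satisfies (IC), though it need not be delay-proof. Inequality (10) still holds, and now does not require (9). The same accounting bounds the loss by $C\log n$. ∎

Combining the two theorems with (2) determines the order of the price of delay.

**Corollary 1.** *In $\varepsilon$-regular instances with $n$ large,*
$$c\,\log n\cdot\log\frac{n\log n}{k-m}\ \le\ V-V_{\rm dp}\ \le\ C\,\log n\cdot\log\frac{n\log n}{k-m}.$$
*The same bounds hold if only weak delay-proofness is required. If also $k-m\ge\varepsilon n$, the price of delay is $\Theta(\log n\log\log n)$.*

## 5. The Value of Probabilistic Verification

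Call a mechanism *unmixed* if $\beta_i\in\{0,1\}$ at every history. At each date, such a mechanism either accepts every report or verifies every agent it accepts. All deterministic mechanisms are unmixed. Among Taori's optimal mechanisms, the unmixed ones are those without probabilistic verification, and they attain $V$.

Let $V_{\rm un}$ be the supremum of the payoffs of unmixed delay-proof mechanisms, so that $V_{\rm un}\le V_{\rm dp}\le V$. Define $v(t)=1/4$ for $t\le1/2$ and $v(t)=3/4$ for $t>1/2$.

**Theorem 3.**

1. *In $\varepsilon$-regular instances with $n$ large, $V-V_{\rm un}\ge c\log^2n$.*
2. *In every instance, $V-V_{\rm un}\le\sqrt n/2$.*
3. *Let $n=3m$ and $k=2m$. Let $F$ have median $1/2$ and satisfy $E|t-v(t)|\le1/n$. There are absolute constants $c,C>0$ such that, for all large $m$,*
$$V-V_{\rm dp}\le C\qquad\text{and}\qquad V-V_{\rm un}\ge c\sqrt n .$$

In part 3, a shortage of high types leaves about $\sqrt n$ spare positions. An unmixed mechanism must start giving them to low types before it knows whether there is a shortage. With probabilistic verification, the principal can absorb them into the lottery, whose odds follow a martingale.

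*Proof.* We first record a property of unmixed delay-proof mechanisms. For every $t$,
$$E[\beta_{i+1}\mid\mathcal H_i]\le E[x_{i+1}(t)\mid\mathcal H_i]\le x_i(t).$$
Taking the infimum over $t$ shows that a zero guarantee stays zero almost surely. So if $\beta_i=1$, each of the first $i$ agents receives a position.

**Part 1.** By this property, $\beta_i=0$ for $i>k$. For large $n$, all the blocks in the proof of Theorem 1 lie after date $k$, so $\bar\delta=0$. Either $L>J^3$, or (6) with $h=J$ gives $K\ge cJ$. In both cases $L\ge c\log^2n$. Now apply (2).

**Part 2.** Give positions to the first $s$ agents. Then verify and accept the types above $\tau$ until the checks run out, and reject everybody else. This mechanism is deterministic, and $x_i(t)$ never increases.

Let $H$ be the number of types above $\tau$ among the last $N$ agents. Then $W_1=W_2=(m-H)^+$, and there are $(H-m)^+$ errors. By (1), the loss is at most $E|H-m|\le\sqrt N/2$. Since $V\le\bar V$, the claim follows.

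**Part 3.** Replacing each type $t$ by $v(t)$ in the principal's objective changes the payoff of any mechanism by at most $1$. We use these rounded payoffs, and call a type *high* if $t>1/2$ and *low* otherwise. For a binomial variable $H$ with parameters $2m$ and $1/2$, put
$$\Phi=\frac n2-\frac m4-\frac12E(H-m)^+=\frac m2+\frac m4+\frac12E\min(H,m).$$
It suffices to prove the following three claims.

*No mechanism earns more than $\Phi$.* Let $H$ count the high types among the first $2m$ screened types, continued by fresh draws if necessary. At least $m$ agents are rejected, and we show that at least $H-m$ of them are high.

If at least $2m$ agents are screened, this holds because at most $m$ screened agents are accepted. Otherwise it holds because at most $2m-H$ screened agents are low. The rejected agents therefore have total value at least $m/4+(H-m)^+/2$, which proves the claim.

*A delay-proof mechanism earns at least $\Phi-C$.* Consider the following rule for screened agents. Verify and accept a high type if a check remains, reject everybody else, and stop screening after $m$ rejections. Run without interruption, this rule rejects exactly $(H-m)^+$ high types, with $H$ as above.

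Suppose that $d'$ rejections are still required and $m'$ checks remain. The expected number of further screenings is
$$g(d',m')=d'+E\min(X_{d'},m'),$$
where $X_{d'}$ counts the heads before the $d'$-th tail of a fair coin, and $X_0=0$. Each screening lowers $g$ by an amount in $[0,2]$, and by $1$ in expectation.

With $r$ agents left, the mechanism screens with probability $g/r$ and otherwise allocates without verification. At the first date with $g>r-1$, it shuts down and rejects all remaining agents. This mechanism satisfies (IC).

It is also feasible. Initially $g\le2m\le n-1$, and $g$ never increases. So at a shutdown $d'\le g\le r$, and enough agents remain to be rejected. If there is no shutdown, then $g=d'=0$ at the last date. In both cases at least $m=n-k$ agents are rejected.

Before shutdown, the expected next value of $g$ is $g-g/r$. Hence $g/r$, stopped at shutdown, is a martingale with values in $[0,1]$. A low type is rejected with probability $g/r$ before shutdown, and with probability $1$ from then on. This process is a submartingale. A high type is rejected with probability $0$ until the checks run out or shutdown occurs, and from then on is treated as a low type. So the mechanism is delay-proof.

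The martingale starts at a value of at most $2/3$. Its increment on passing from $r+1$ to $r$ remaining agents is at most $3/r$ in absolute value. A shutdown with $r\ge6$ agents left requires it to exceed $5/6$, which has probability at most $e^{-cr}$ by Azuma's inequality. The expected number of agents rejected through shutdown is therefore bounded. All earlier rejections are also made by the uninterrupted rule, so the payoff is at least $\Phi-C$.

*An unmixed delay-proof mechanism earns at most $\Phi-c\sqrt m$.* The first $m$ agents contribute at most $m/2$ in expectation. At most $m$ of the last $2m$ agents receive positions. Indeed, either the first $m$ agents all received one, or every allocation after date $m$ is verified.

Among the last $2m$ agents, let $H$ now count the high types, and let $\Gamma$ count the low types who receive positions. Put $Q=(m-H)^+$. At most $\min(H,m-\Gamma)$ of these high types receive positions. Separating the cases $H\le m-\Gamma$ and $H>m-\Gamma$ gives
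$$\frac m4+\frac12\min(H,m)-\frac\Gamma4-\frac34\min(H,m-\Gamma)\ \ge\ \frac14|\Gamma-Q| .$$
So the payoff is at most $\Phi-\delta/4$, where $\delta=E|\Gamma-Q|$.

Split the last $2m$ agents into two halves, containing $H'$ and $H''$ high types. Let $\Gamma'$ be the part of $\Gamma$ that comes from the first half. Delay-proofness gives $E\Gamma'\ge E\Gamma/2$. Since $EQ\sim\sqrt m/(2\sqrt\pi)$, for large $m$ we have
$$E\Gamma'\ge\frac{EQ-\delta}2\ge\frac{\sqrt m}8-\frac\delta2. \tag{11}$$

Let $\mathcal A=\{H'\ge m/2-8\sqrt m\}$. Chebyshev's inequality gives $\Pr(\mathcal A^c)\le1/256$. As $EQ^2\le m$, the Cauchy–Schwarz inequality yields
$$E[\Gamma'\mathbf 1_{\mathcal A^c}]\le\delta+E[Q\mathbf 1_{\mathcal A^c}]\le\delta+\frac{\sqrt m}{16}. \tag{12}$$

The event $\{H''\ge m/2+8\sqrt m\}$ is independent of $(\Gamma',H')$. By the central limit theorem, it has probability at least $c$ for large $m$. On its intersection with $\mathcal A$ we have $Q=0$, so $\delta\ge cE[\Gamma'\mathbf 1_{\mathcal A}]$. Together with (11) and (12), this gives $\delta\ge c\sqrt m$. ∎

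## 6. Conclusion

When agents can let others go first, the timing of unverified allocations stops being a matter of indifference. In regular instances with $k-m$ proportional to $n$, spreading these allocations over the whole horizon holds the price of delay to order $\log n\log\log n$. No mechanism with public histories achieves a smaller order, and unmixed mechanisms do strictly worse. Our bounds are tight up to constant factors. We have not determined the leading constant in Corollary 1, nor the exactly optimal delay-proof mechanism for a given $n$.

## 7. Appendix

**Lemma 2.** *Let $F$ have density at most $1/\varepsilon$, and let $0\le g\le\delta$ on $[0,1]$. Then*
$$\Big(\int g\,dF\Big)^2\le\frac{8\delta}\varepsilon\int|t-\tau|\,g\,dF .$$

*Proof.* For $w>0$, split the integral at $|t-\tau|=w$. This gives
$$\int g\,dF\le\frac{2w\delta}{\varepsilon}+\frac1w\int|t-\tau|\,g\,dF.$$
Minimise over $w$. ∎

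**Lemma 3.** *Let $X$ be binomial with parameters $R$ and $\alpha\in[\varepsilon,1-\varepsilon]$. If $1\le x\le\varepsilon\sqrt R/4$, then*
$$\Pr\big(X\le\alpha R-x\sqrt R\big)\ge ce^{-Cx^2}.$$

*Proof.* The interval $[\alpha R-2x\sqrt R,\ \alpha R-x\sqrt R]$ lies in $[\varepsilon R/2,(1-\varepsilon)R]$ and contains at least $\sqrt R/2$ integers. By Stirling's formula, each such integer $y$ has probability at least $cR^{-1/2}\exp\big(-R\,\mathrm{KL}(y/R\,\|\,\alpha)\big)$, where KL is the binary relative entropy. Since $\mathrm{KL}(a\|\alpha)\le(a-\alpha)^2/(\alpha(1-\alpha))$, we have $R\,\mathrm{KL}(y/R\,\|\,\alpha)\le Cx^2$. Sum over $y$. ∎

**Lemma 4.** *In the lottery of Definition 2, let $r^\circ$ be the number of agents left at the first date with $Z_i<\sigma/2$, and let $r^\circ=0$ if there is no such date. Then $Er^\circ\le64(1+\log n)/\sigma$.*

*Proof.* With $r\ge2$ agents left, the increment $Z_{i+1}-Z_i$ has conditional mean
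$$\frac{Z_i-\beta_i}{r-1}\in\Big[-\frac{\theta Z_i}{r-1},\,0\Big]$$
and conditional variance at most $2Z_i/(r-1)^2$. In particular, $EZ_i\le Z_1=\sigma$.

Fix $r\ge1$. Up to the date with $r$ agents left, the martingale part of $Z$ has variance at most $2\sigma\sum_{l\ge r}l^{-2}\le4\sigma/r$. By Kolmogorov's maximal inequality, it stays within $\sigma/4$ of zero except with probability at most $64/(\sigma r)$.

When it does, $Z\le5\sigma/4$ up to that date. The accumulated downward drift is then at most $(5\sigma/4)\,\theta\,(1+\log n)=5\sigma/32$, so $Z\ge19\sigma/32>\sigma/2$ throughout. Hence $\Pr(r^\circ\ge r)\le64/(\sigma r)$. Sum over $r\le n$. ∎
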